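\documentclass[DIV=14,letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\V}[1]{\mathbf{#1}}

\title{A short convergence proof for block preconditioned MINRES and GMRES applied to rank-one regularized singular Stokes problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.}
A short proof is given of the convergence result of Huang and Wang for the lowest-order weak Galerkin Stokes system regularized by a rank-one term $\rho\V{w}\V{w}^T$. On quasi-uniform meshes, block preconditioned MINRES and GMRES converge at rates independent of the mesh size and the viscosity, provided that $\rho$ and the component $\gamma$ of the unit vector $\V{w}$ along the constant pressures stay away from zero. The main step, a lower bound for the preconditioned Schur complement, is reduced to the Cauchy--Schwarz inequality and the Sherman--Morrison formula. The bound has no asymptotic remainder and also covers small $\gamma$ and $\rho$. For finite $\gamma$ and $\rho$, the original MINRES estimate is recovered with a better factor. The original GMRES estimate is recovered in a weighted norm, and in the Euclidean norm with the same factor but a different mesh-independent constant.

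\vspace{10pt}

\noindent
\textbf{Keywords:}
Stokes flow, Rank-one regularization, Schur complement, MINRES and GMRES, Weak Galerkin.

\vspace{5pt}

\noindent
\textbf{Mathematics Subject Classification (2020):}
65F08, 65F10, 65N30, 76D07

\section{Introduction}
\label{SEC:intro}

We are concerned with Krylov subspace solvers for the enclosed flow problem
\begin{equation}
-\mu\Delta\V{u}+\nabla p=\V{f},\quad \nabla\cdot\V{u}=0\quad\text{in }\Omega,
\qquad \V{u}=\V{g}\quad\text{on }\partial\Omega .
\label{stokes}
\end{equation}
Here $\Omega\subset\mathbb{R}^d$ $(d=2,3)$ is a bounded, connected Lipschitz polygon or polyhedron, $\mu>0$ is the viscosity, and $\V{g}$ has zero net flux. Adding a constant to $p$ leaves (\ref{stokes}) unchanged, and the discrete saddle point matrix inherits this singularity.

Block preconditioners for saddle point matrices are surveyed in \cite{BGL,ESW}. For Stokes flow, the pressure mass matrix is the standard substitute for the Schur complement \cite{SW}. The constant pressure mode can be left in place once the system is made consistent \cite{HW-consistency}. It can also be removed, by enforcing a zero mean \cite{GP} or by pinning one pressure value \cite{HW-pinning}.

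Huang and Wang \cite{HW} unified the last two approaches by placing a multiple of $\rho\V{w}\V{w}^T$ in the (2,2) block, where $\V{w}$ is a unit vector with component $\gamma\neq0$ along the constant pressures. Their main result is that, for fixed $\gamma$ and $\rho$ and quasi-uniform meshes, the preconditioned Schur complement has its spectrum in a fixed positive interval up to $\mathcal{O}(h^d)$, so that MINRES and GMRES converge independently of $\mu$ and the mesh size $h$ \cite[Lemma 4.2, Propositions 4.1 and 4.2]{HW}. The difficulty lies in the lower end of the interval. It is obtained in the appendix of \cite{HW} through two orthogonal decompositions, the minimization of a rational function in two cases, and an asymptotic expansion of the minimizer. Small $\gamma$ and $\rho$ are handled by a separate argument, based on the Bauer--Fike theorem and the derivative of an eigenvalue, which is used again in \cite{HW-poro,HW-hybrid}.

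In this work both arguments are replaced by one inequality (Lemma~\ref{lem:key}). The inf-sup condition bounds the unregularized Schur complement from below by a multiple of the mass matrix \emph{minus a rank-one matrix}. The Cauchy--Schwarz inequality shows that the loss due to this rank-one matrix is measured by a single number, and the Sherman--Morrison formula evaluates that number. No eigenvectors, cases, or expansions are needed, and the bound holds for every $\rho>0$ and $\gamma\ne0$. We then derive the residual estimates from it, without using any result of \cite{HW}.

Our statements differ from those of \cite{HW} in two places. First, the GMRES proofs there identify the norm of a polynomial in the preconditioned Schur complement with its maximum on the spectrum. This is valid in a weighted norm but not, in general, in the Euclidean norm. We prove the stated estimates in the weighted norm. In the Euclidean norm we obtain the same convergence factors with different leading constants. Second, the MINRES analysis for small $\gamma$ in \cite{HW} leaves out the eigenvalue $1$, and we spend one more iteration on it. The discretization error estimate \cite[Proposition 3.1]{HW} plays no role in the solver analysis and is not discussed here.

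The tools we use are classical. Ipsen and Nadler \cite{IN} bound the smallest eigenvalue of a rank-one update by passing to a minorant with two eigenvalues, which is close in spirit to our first step. Related bounds in terms of principal angles are given by Bradley and Greif \cite{BG}. The Sherman--Morrison formula \cite{SM} appears in \cite{HW} as a means of applying the preconditioner. The elimination of the velocity and the quadratic substitution for MINRES follow \cite{SW,ESW,HW}. The factor $1-t$ in the GMRES polynomial follows \cite{MGW,HW-pinning}, and the removal of an outlying eigenvalue follows \cite{CIKM,HW}.

Section~\ref{SEC:wg} collects the properties of the discretization, and Section~\ref{SEC:reg} sets up the regularized system. The main result is proved in Section~\ref{SEC:finite}. Small $\gamma$ and $\rho$ are treated in Section~\ref{SEC:small}, and Section~\ref{SEC:conclusions} contains concluding remarks.

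\section{Weak Galerkin discretization}
\label{SEC:wg}

In this section we recall the lowest-order weak Galerkin (WG) matrices and verify the standard facts about them that will be needed. For symmetric matrices, $Y\le Z$ means that $Z-Y$ is positive semi-definite. For $Y\ge0$ we write $\|\V{x}\|_Y^2=\V{x}^TY\V{x}$. An unmarked norm is Euclidean for vectors and $L^2(\Omega)$ for functions.

Let $\{K_1,\dots,K_N\}$ be a shape-regular, quasi-uniform simplicial mesh of size $h$. A discrete pressure is constant on each element. A discrete velocity $\V{v}=\{\V{v}^\circ,\V{v}^\partial\}$ has one constant value on each element and one on each facet, with $\V{v}^\partial=0$ on $\partial\Omega$. (The boundary datum enters only the right-hand side.) We identify these functions with their coefficient vectors. On an element $K$, the weak gradient of a component $v$ of $\V{v}$ belongs to $RT_0(K)=P_0(K)^d+\V{x}P_0(K)$, and the weak divergence is a constant. They are defined by
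\begin{equation}
(\nabla_w v,\boldsymbol{\tau})_K=(v^\partial,\boldsymbol{\tau}\cdot\V{n})_{\partial K}-(v^\circ,\nabla\cdot\boldsymbol{\tau})_K
\quad\forall\boldsymbol{\tau}\in RT_0(K),
\qquad
(\nabla_w\cdot\V{v},1)_K=(\V{v}^\partial\cdot\V{n},1)_{\partial K}.
\label{weak}
\end{equation}
The stiffness, divergence, and pressure mass matrices are given by
\[
\V{v}^TA\V{u}=(\nabla_w\V{u},\nabla_w\V{v}),\qquad
\V{p}^TB\V{v}=(\nabla_w\cdot\V{v},p),\qquad
M=\operatorname{diag}(|K_1|,\dots,|K_N|).
\]
We also set
\[
\V{1}=\frac{(1,\dots,1)^T}{\sqrt N},\quad
m_-=\min_j|K_j|,\quad m_+=\max_j|K_j|,\quad
\bar m=\V{1}^TM\V{1}=\frac{|\Omega|}{N},\quad
\V{z}=\frac{M\V{1}}{\sqrt{\bar m}} .
\]
If $\bar p$ is the mean of $p$, then $\|p-\bar p\|^2=\V{p}^T(M-\V{z}\V{z}^T)\V{p}$.

\begin{lem}
\label{lem:wg}
There are constants $C>0$ and $0<\beta<1$, independent of $h$ and $\mu$, such that $\lambda_{\min}(A)\ge Ch^d$ and $S_0=BA^{-1}B^T$ satisfies
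\begin{equation}
S_0\V{1}=\V{0},\qquad \beta^2(M-\V{z}\V{z}^T)\le S_0\le dM .
\label{infsup}
\end{equation}
\end{lem}

\begin{proof}
Let $\tilde{\V{v}}$ be the piecewise linear Crouzeix--Raviart function \cite{CR} with facet averages $\V{v}^\partial$, and let $\V{x}_K$ be the centroid of $K$. Taking $\boldsymbol{\tau}$ constant in (\ref{weak}) shows that the elementwise gradient $\nabla\tilde{\V{v}}$ is the element average of $\nabla_w\V{v}$. Taking $\boldsymbol{\tau}=\V{x}-\V{x}_K$ gives $d|K|(\tilde v(\V{x}_K)-v^\circ)=(\nabla_wv,\V{x}-\V{x}_K)_K$. With the discrete Friedrichs inequality $\|\tilde{\V{v}}\|\le C'\|\nabla\tilde{\V{v}}\|$ \cite{Brenner}, these imply $\|\tilde{\V{v}}\|+\|\V{v}^\circ\|\le C''\|\nabla_w\V{v}\|$. Quasi-uniformity then yields $\lambda_{\min}(A)\ge Ch^d$.

The fluxes through interior facets cancel, so $B^T\V{1}=\V{0}$. For the two inequalities we use
\[
\V{p}^TS_0\V{p}=\max_{\V{v}\ne\V{0}}\frac{(\nabla_w\cdot\V{v},p)^2}{\|\nabla_w\V{v}\|^2}.
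\]
Since $\nabla_w\cdot\V{v}$ is the trace of $\nabla\tilde{\V{v}}$, we have $\|\nabla_w\cdot\V{v}\|^2\le d\|\nabla_w\V{v}\|^2$, and hence $S_0\le dM$.

Finally, there is $\beta\in(0,1)$, depending only on $\Omega$, such that $p-\bar p=\nabla\cdot\V{y}$ for some $\V{y}\in H_0^1(\Omega)^d$ with $\beta\|\nabla\V{y}\|\le\|p-\bar p\|$ \cite[Chapter I, Corollary 2.4]{GR}. Let $\V{v}$ consist of the element and facet averages of $\V{y}$. By (\ref{weak}), $\nabla_w\cdot\V{v}=p-\bar p$ and $\nabla_w\V{v}$ is an $L^2$ projection of $\nabla\V{y}$. Therefore $\V{p}^TS_0\V{p}\ge\beta^2\|p-\bar p\|^2$.
\end{proof}

The lower bound in (\ref{infsup}) is the usual discrete inf-sup condition (cf. \cite{WWL}) in matrix form. From now on, $\beta$ is any constant in $(0,1)$ for which it holds.

\section{The rank-one regularization}
\label{SEC:reg}

Let $\rho>0$, let $\V{w}\in\mathbb{R}^N$ be a unit vector with $\gamma=\V{w}^T\V{1}\ne0$, and put $R=\rho\V{w}\V{w}^T$. The regularized scheme of \cite{HW} has $-R/\mu$ in its (2,2) block. In the unknowns $\mu\V{u}_h$ and $\V{p}_h$ it reads
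\begin{equation}
\mathcal{A}\begin{bmatrix}\mu\V{u}_h\\ \V{p}_h\end{bmatrix}=\begin{bmatrix}\V{b}_1\\ \mu\V{b}_2\end{bmatrix},
\qquad
\mathcal{A}=\begin{bmatrix}A&-B^T\\-B&-R\end{bmatrix},
\label{system}
\end{equation}
with Schur complement $S=S_0+R$. The zero-mean condition corresponds to $\V{w}$ parallel to $M\V{1}$, and pinning to $\V{w}=(1,0,\dots,0)^T$.

Given a symmetric positive definite approximation $\hat S$ of $S$, we apply MINRES with $\mathcal{P}_d$ and unrestarted GMRES with $\mathcal{P}_t$, where
\[
\mathcal{P}_d=\begin{bmatrix}A&0\\0&\hat S\end{bmatrix},\qquad
\mathcal{P}_t=\begin{bmatrix}A&0\\-B&-\hat S\end{bmatrix}.
\]
The preconditioners are applied exactly, from the left, and $\V{r}_k$ denotes the preconditioned residual. None of these matrices involves $\mu$, and the right-hand side is arbitrary in what follows. All our bounds are thus independent of $\mu$.

\section{Convergence analysis of MINRES and GMRES for finite $\gamma$ and $\rho$}
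\label{SEC:finite}

In this section we take $\hat S=M+R$ and write
\[
C_1=\beta^2\gamma^2\frac{m_-}{m_+},\qquad \delta=\frac{m_-}{\rho},\qquad \phi=\frac{1+\sqrt{1+4d}}{2},\qquad \chi(x)=\frac{1-x}{1+x}.
\]
The constant $C_1<1$ is that of \cite{HW}. The estimates below hold for all $\rho>0$ and $\gamma\ne0$. When $\rho$ and $|\gamma|$ are bounded below independently of $h$, so is $C_1$, and $\delta=\mathcal{O}(h^d)$.

Recall (see, e.g., \cite[Chapter 3]{Greenbaum}) that for $0<a<b$ the shifted Chebyshev polynomial $\pi_k$ of degree $k$ satisfies
\begin{equation}
\pi_k(0)=1,\qquad |\pi_k(t)|\le2\,\chi\big(\sqrt{a/b}\big)^k\quad\text{for }t\in[a,b].
\label{cheb}
\end{equation}
Note also that $-2\le\chi'<0$ on $[0,1]$.

\subsection{Eigenvalue bounds for the Schur complement}

\begin{lem}
\label{lem:key}
There holds
\begin{equation}
c\,(M+R)\le S\le d\,(M+R),\qquad
c=\frac{\beta^2\rho\gamma^2}{\bar m\,(\beta^2+\rho\,\V{w}^TM^{-1}\V{w})},
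\label{key}
\end{equation}
and $C_1/(1+\delta)\le c<1$. In particular, the eigenvalues of $\hat S^{-1}S$ lie in $[C_1-\delta,\,d]$.
\end{lem}

\begin{proof}
The upper bound follows from $S_0\le dM$. For the lower bound, put $W=M+\beta^{-2}R$. The Cauchy--Schwarz inequality $(\V{z}^T\V{p})^2\le(\V{z}^TW^{-1}\V{z})(\V{p}^TW\V{p})$ and (\ref{infsup}) give
\[
S\ge\beta^2(W-\V{z}\V{z}^T)\ge\beta^2(1-\V{z}^TW^{-1}\V{z})\,W .
\]
Since $\V{z}^TM^{-1}\V{z}=1$ and $\V{w}^TM^{-1}\V{z}=\gamma/\sqrt{\bar m}$, the Sherman--Morrison formula gives
\[
\V{z}^TW^{-1}\V{z}=\V{z}^TM^{-1}\V{z}-\frac{\rho\,(\V{w}^TM^{-1}\V{z})^2}{\beta^2+\rho\,\V{w}^TM^{-1}\V{w}}=1-\frac{c}{\beta^2}.
\]
Hence $c\le\beta^2$ and $S\ge cW\ge c(M+R)$. Inserting $\bar m\le m_+$ and $\beta^2+\rho\,\V{w}^TM^{-1}\V{w}\le1+\rho/m_-$ into the definition of $c$, we get $c\ge C_1/(1+\delta)\ge C_1-\delta$.
\end{proof}

This is \cite[Lemma 4.2]{HW}, with $-\delta$ in place of the remainder $\mathcal{O}(h^d)$. As $c>0$, the matrix $\mathcal{A}$ is nonsingular on every mesh.

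\subsection{MINRES with the block diagonal preconditioner}

\begin{lem}
\label{lem:diag}
The eigenvalues of $\mathcal{P}_d^{-1}\mathcal{A}$ lie in $[1-\phi,\,-c/2]\cup[1,\,\phi]$.
\end{lem}

\begin{proof}
The eigenvalues are real, and $\phi\ge2$. Let $\lambda\ne1$ be an eigenvalue with eigenvector $(\V{u},\V{p})$. The first block row gives $(1-\lambda)\V{u}=A^{-1}B^T\V{p}$, so $\V{p}\ne\V{0}$, and the second becomes
\begin{equation}
S_0\V{p}=(\lambda-1)(\lambda\hat S+R)\V{p}.
\label{elim}
\end{equation}
With $\hat S=M+R$, it follows that
\begin{equation}
(\lambda^2-\lambda)\|\V{p}\|_M^2+(\lambda^2-1)\|\V{p}\|_R^2=\|\V{p}\|_{S_0}^2 .
\label{quad}
\end{equation}
If $|\lambda|\ge1$, then (\ref{quad}) and $S_0\le dM$ give $\lambda^2-\lambda\le d$, that is, $1-\phi\le\lambda\le\phi$. If $0<\lambda<1$, the left side of (\ref{quad}) is negative, which is impossible. If $-1<\lambda\le0$, we add $\|\V{p}\|_R^2$ to both sides and obtain
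\[
c\,\|\V{p}\|_{\hat S}^2\le\|\V{p}\|_S^2=\lambda^2\|\V{p}\|_{\hat S}^2+|\lambda|\,\|\V{p}\|_M^2\le2|\lambda|\,\|\V{p}\|_{\hat S}^2 .\qedhere
\]
\end{proof}

MINRES minimizes $\|\V{r}_k\|_{\mathcal{P}_d}$, and $\mathcal{P}_d^{-1}\mathcal{A}$ is self-adjoint for this norm. The relative residual after $k$ steps is therefore at most the maximum of $|\pi|$ on the spectrum, for any polynomial $\pi$ of degree at most $k$ with $\pi(0)=1$.

\begin{pro}
\label{pro:minres}
For $k\ge0$, the MINRES residuals satisfy
\begin{equation}
\frac{\|\V{r}_{2k}\|_{\mathcal{P}_d}}{\|\V{r}_0\|_{\mathcal{P}_d}}
\le2\,\chi\Big(\frac{\sqrt{c/2}}{\phi}\Big)^k
\le2\left(\frac{\sqrt d\,(1+\sqrt{1+4d})-2C_1}{\sqrt d\,(1+\sqrt{1+4d})+2C_1}+2\delta\right)^k .
\label{minres}
\end{equation}
\end{pro}

\begin{proof}
The quadratic $y(\lambda)=\lambda(\lambda-1+c/2)$ vanishes at $0$ and is monotone on each interval of Lemma~\ref{lem:diag}. It equals $c/2$ at the two inner endpoints and is at most $\phi^2$ at the two outer ones. The polynomial $\pi_k(y(\lambda))$, with $[a,b]=[c/2,\phi^2]$ in (\ref{cheb}), gives the first inequality. Since $c<1$ and $d\ge2$,
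\[
\frac{\sqrt{c/2}}{\phi}\ge\frac{c}{\sqrt d\,\phi}\ge\frac{C_1}{\sqrt d\,\phi}-\delta ,
\]
and the second inequality follows from $-2\le\chi'<0$.
\end{proof}

The last expression in (\ref{minres}) is the bound of \cite[Proposition 4.1]{HW}. The middle one is stronger: for $\delta\le1$ it gives an iteration count of order $C_1^{-1/2}$ instead of $C_1^{-1}$.

\subsection{GMRES with the block triangular preconditioner}

GMRES minimizes $\V{r}_k$ in the norm of the inner product with which it is run. We consider the Euclidean norm and the weighted norm
\[
\|(\V{u},\V{p})\|_*^2=\|\V{u}\|^2+\frac{1}{m_+}\|\V{p}\|_{\hat S}^2 .
\]
Put $\nu=m_+/m_-$ and $\eta=(d\,m_+/\lambda_{\min}(A))^{1/2}$. Both are bounded independently of $h$, by quasi-uniformity and Lemma~\ref{lem:wg}. The next lemma is stated for a general $\hat S$, so that it can be used again in Section~\ref{SEC:small}.

\begin{lem}
\label{lem:tri}
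Suppose that $\hat S\ge M$ and $-dM\le\hat S-S\le dM$, and let $\mathcal{T}=\mathcal{P}_t^{-1}\mathcal{A}$. For a polynomial $\pi$, let $[\pi]$ be the maximum of $|\pi|$ on the spectrum of $\hat S^{-1}S$. Then, for all $\V{x}$,
\begin{align}
\|(I-\mathcal{T})\,\pi(\mathcal{T})\V{x}\|_*&\le(\eta+d)\,[\pi]\,\|\V{x}\|_* ,
\label{tri-1}\\
\|(I-\mathcal{T})^2\pi(\mathcal{T})\V{x}\|&\le\sqrt\nu\,(\eta+d)^2\,[\pi]\,\|\V{x}\| .
\label{tri-2}
\end{align}
\end{lem}

\begin{proof}
Write $\V{x}=(\V{u},\V{p})$ and $E=\hat S-S$. Block multiplication shows that
\[
\mathcal{T}=\begin{bmatrix}I&-A^{-1}B^T\\0&\hat S^{-1}S\end{bmatrix},\qquad
(I-\mathcal{T})\V{x}=\begin{bmatrix}A^{-1}B^T\V{p}\\ \hat S^{-1}E\V{p}\end{bmatrix}.
\]
The two components satisfy
\[
\|A^{-1}B^T\V{p}\|^2\le\frac{\|\V{p}\|_{S_0}^2}{\lambda_{\min}(A)}\le\frac{\eta^2}{m_+}\|\V{p}\|_M^2,
\qquad
\|\hat S^{-1}E\V{p}\|_{\hat S}=\|E\V{p}\|_{\hat S^{-1}}\le\|E\V{p}\|_{M^{-1}}\le d\,\|\V{p}\|_M .
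\]
Consequently,
\begin{equation}
\|(I-\mathcal{T})\V{x}\|_*\le(\eta+d)\,\frac{\|\V{p}\|_M}{\sqrt{m_+}}\le(\eta+d)\,\|\V{x}\| .
\label{tri-3}
\end{equation}
The pressure component of $\pi(\mathcal{T})\V{x}$ is $\pi(\hat S^{-1}S)\V{p}$. Its $M$-norm is at most its $\hat S$-norm, which is at most $[\pi]\,\|\V{p}\|_{\hat S}$ because $\hat S^{-1}S$ is self-adjoint for the $\hat S$ inner product. The first inequality of (\ref{tri-3}), applied to $\pi(\mathcal{T})\V{x}$, now gives (\ref{tri-1}). For (\ref{tri-2}), apply (\ref{tri-1}) to $(I-\mathcal{T})\V{x}$, and use (\ref{tri-3}) and $\|\cdot\|\le\sqrt\nu\,\|\cdot\|_*$.
\end{proof}

\begin{pro}
\label{pro:gmres}
The residuals of GMRES, run in the weighted and in the Euclidean inner product respectively, satisfy
\begin{equation}
\frac{\|\V{r}_k\|_*}{\|\V{r}_0\|_*}\le2(\eta+d)\,\theta^{k-1}\quad(k\ge1),
\qquad
\frac{\|\V{r}_k\|}{\|\V{r}_0\|}\le2\sqrt\nu\,(\eta+d)^2\,\theta^{k-2}\quad(k\ge2),
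\label{gmres}
\end{equation}
where
\[
\theta=\chi\big(\sqrt{c/d}\big)\le\frac{\sqrt d-\sqrt{C_1}}{\sqrt d+\sqrt{C_1}}+2\delta .
\]
\end{pro}

\begin{proof}
Lemma~\ref{lem:tri} applies, since $\hat S-S=M-S_0$ and $0\le S_0\le dM$. By Lemma~\ref{lem:key} we may take $[a,b]=[c,d]$ in (\ref{cheb}). The residual polynomials $(1-t)\pi_{k-1}(t)$ and $(1-t)^2\pi_{k-2}(t)$ then give (\ref{gmres}). The bound on $\theta$ follows from $\sqrt c\ge\sqrt{C_1/(1+\delta)}\ge\sqrt{C_1}-\delta$.
\end{proof}

The first estimate in (\ref{gmres}) is that of \cite[Proposition 4.2]{HW}, with $\eta+d$ in place of $1+\eta+d$. The proof there uses $\|\pi(\hat S^{-1}S)\|=[\pi]$, which can fail in the Euclidean norm because $\hat S^{-1}S$ need not be symmetric. We do not claim the constant $2(1+\eta+d)$ for that norm. The second estimate in (\ref{gmres}) shows that the convergence factor and the independence of $h$ and $\mu$ hold there nonetheless.

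\section{Convergence analysis of MINRES and GMRES for small $\gamma$ and $\rho$}
\label{SEC:small}

In this section we take $\hat S=M$, as in \cite[Section 5]{HW}, and write
\[
\epsilon=\frac{\rho}{m_-},\qquad \sigma=\frac{\rho\gamma^2}{\bar m}=\frac{\gamma^2N\rho}{|\Omega|},\qquad \psi=\frac{1+\sqrt{1+4\beta^2}}{2}.
\]
Note that $R\le\epsilon M$ and $\sigma\le\epsilon$.

\subsection{Eigenvalue bounds for the Schur complement}

\begin{lem}
\label{lem:small}
The eigenvalues $\lambda_1\le\dots\le\lambda_N$ of $M^{-1}S$ satisfy
\[
\frac{\sigma}{1+\epsilon/\beta^2}\le\lambda_1\le\sigma,\qquad \beta^2\le\lambda_i\le d+\epsilon\quad(i\ge2).
\]
\end{lem}

\begin{proof}
By (\ref{key}), $\lambda_1\ge c\ge\sigma/(1+\epsilon/\beta^2)$. The Rayleigh quotient at $\V{1}$ equals $\sigma$. By (\ref{infsup}), the quotient is at least $\beta^2$ on the hyperplane $\V{z}^T\V{p}=0$, so $\lambda_2\ge\beta^2$. Finally, $S\le(d+\epsilon)M$.
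\end{proof}

This contains the expansion $\lambda_1=\sigma+\mathcal{O}(\rho^2)$ and the other bounds of \cite[Lemma 5.1]{HW}.

\subsection{MINRES}

\begin{pro}
\label{pro:minres-small}
Assume that $\epsilon<\psi-1$, and put
\[
a=(\psi-\epsilon)(\psi-\epsilon-1),\qquad b=(\phi+\epsilon)(\phi+\epsilon-1),\qquad
\tau_0=\frac{\sigma}{(1+\epsilon)(1+\epsilon/\beta^2)} .
\]
Then, for $k\ge0$, the MINRES residuals satisfy
\[
\frac{\|\V{r}_{2k+2}\|_{\mathcal{P}_d}}{\|\V{r}_0\|_{\mathcal{P}_d}}\le2(\phi+\epsilon)\Big(1+\frac{\phi}{\tau_0}\Big)\,\chi\big(\sqrt{a/b}\big)^k .
\]
\end{pro}

\begin{proof}
The subspace $\ker B\times\{\V{0}\}$ consists of eigenvectors of $\mathcal{P}_d^{-1}\mathcal{A}$ with eigenvalue $1$, for every $\rho\ge0$. Consider its $\mathcal{P}_d$-orthogonal complement. For $\rho=0$, by (\ref{elim}) and (\ref{infsup}), the spectrum there consists of a simple eigenvalue $0$ and of numbers with $\lambda^2-\lambda\in[\beta^2,d]$. The latter lie in $[1-\phi,1-\psi]\cup[\psi,\phi]$. Since $0\le R\le\epsilon M$, Weyl's inequality shows that the regularization moves each eigenvalue to the left by at most $\epsilon$. Thus the eigenvalue $0$ moves to some $-\tau\in[-\epsilon,0]$, and the others lie in
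\[
J=[1-\phi-\epsilon,\,1-\psi]\cup[\psi-\epsilon,\,\phi].
\]
For $\lambda=-\tau$, equation (\ref{elim}) gives
\[
\tau(1+\tau)\|\V{p}\|_M^2=\|\V{p}\|_S^2+\tau\|\V{p}\|_R^2\ge\lambda_1\|\V{p}\|_M^2 ,
\]
so $\tau\ge\tau_0$ by Lemma~\ref{lem:small}. On $J$ we have $\lambda^2-\lambda\in[a,b]$, $|1-\lambda|\le\phi+\epsilon$, and $|\lambda|\le\phi$. The polynomial $(1-\lambda)(1+\lambda/\tau)\,\pi_k(\lambda^2-\lambda)$ now gives the result.
\end{proof}

The convergence factor is that of \cite[Proposition 5.1]{HW}, where the estimate is stated after $2k+1$ steps and without the factor $\phi+\epsilon$. The difference comes from the eigenvalue $1$, which is missing from \cite[Lemma 5.2]{HW}. This eigenvalue does occur, because every velocity with $\V{v}^\partial=0$ lies in $\ker B$. (If $\epsilon=\psi-1$, which is allowed in \cite{HW}, the factor equals $1$ and there is nothing to prove.)

\subsection{GMRES}

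\begin{pro}
\label{pro:gmres-small}
Assume that $\epsilon<\beta^2$, so that $\sigma/2\le\lambda_1\le\sigma$. For $k\ge2$, the residuals of GMRES in the weighted inner product satisfy
\[
\frac{\|\V{r}_k\|_*}{\|\V{r}_0\|_*}\le2(\eta+d)\,\frac{d+\epsilon}{\lambda_1}\,\chi\Big(\frac{\beta}{\sqrt{d+\epsilon}}\Big)^{k-2}.
\]
For GMRES in the Euclidean inner product, the same bound holds with an additional factor $\sqrt\nu$.
\end{pro}

\begin{proof}
Lemma~\ref{lem:tri} applies, since $0\le S\le(d+1)M$. Use (\ref{tri-1}) with $\pi(t)=(1-t/\lambda_1)\pi_{k-2}(t)$ and $[a,b]=[\beta^2,d+\epsilon]$, noting that $\lambda_1\le\epsilon<\beta^2$. For the last assertion, $\hat S=M$ implies $\|\cdot\|_*\le\|\cdot\|\le\sqrt\nu\,\|\cdot\|_*$.
\end{proof}

In the weighted norm, this implies the estimate of \cite[Proposition 5.2]{HW}. When $\epsilon$ is fixed in the stated ranges, the convergence factors of this section do not depend on $h$ or $\mu$. The iteration counts depend on $\gamma^2N\rho$ only through its logarithm.

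\section{Conclusions}
\label{SEC:conclusions}

We have derived the solver analysis of the rank-one regularized WG Stokes system from the single inequality (\ref{key}). On quasi-uniform meshes, with $\rho$ and $|\gamma|$ bounded below, it gives MINRES and GMRES bounds that are independent of $h$ and $\mu$ (Propositions~\ref{pro:minres} and \ref{pro:gmres}). For small $\rho$, the same inequality locates the outlying eigenvalue (Lemma~\ref{lem:small}). Its proof uses only (\ref{infsup}), so the argument carries over to other discretizations that satisfy such bounds.

\end{document}
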